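# WHEN DO WEAK SPARSE RELATIONS MORE THAN ADD UP? THE PHASE DIAGRAMS OF JOINT COMMUNITY DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the binary symmetric joint stochastic block model (JSBM), a sparse graph and a sparse item–feature relation permit weak recovery exactly when their densities, each measured in units of its own threshold, sum to more than one. We ask whether relations can ever do better than add up. For two balanced communities and sign-symmetric relations of arbitrary arities, they cannot: the region where recovery is impossible is convex, up to its boundary, and we give a formula for it. Outside this class they can. For every $\varepsilon>0$, some multi-class JSBM permits recovery although its graph and its features are each observed at no more than $\varepsilon$ times their own information-theoretic threshold. Without sign symmetry, convexity fails even with two item classes and two feature classes. Finally, we determine which phase diagrams can be approximated. Convexity and monotonicity are the only constraints in the symmetric binary case, and monotonicity is the only constraint in general.

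## 1 INTRODUCTION

The JSBM of Zhou et al. (2020) observes hidden item labels through two sparse relations: a graph on the items, and a bipartite graph joining items to features with hidden classes. Anonymous (2027) proved that its binary symmetric version has the recovery boundary $\Lambda_A+\Lambda_F=1$. The strength $\Lambda_A$ is proportional to the number of edges. At fixed feature degree, $\Lambda_F$ is proportional to the number of features. Half of the edges needed alone and half of the features needed alone therefore reach the boundary exactly.

Stated this way, the addition law makes sense for all relations, including those whose thresholds have no closed form. This leads to our question: *can a mixture of relations be worth more than the sum of its parts, and which shapes can the joint phase diagram take?*

To fix the setting, let $\sigma_1,\dots,\sigma_n$ be independent and uniform on a set $\Sigma$ of size $q$. A *graph relation* and a *feature relation* at density $t$ have conditionally independent edges with

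$$\mathbb P(A_{ij}=1\mid\sigma)=\frac{td}{n}\,w(\sigma_i,\sigma_j),\qquad \mathbb P(F_{i\mu}=1\mid\sigma,\tau)=\frac Dn\,b(\sigma_i,\tau_\mu).\tag{1}$$

There are $m=\lfloor t\gamma n\rfloor$ features, with independent hidden classes $\tau_\mu$ drawn from a finitely supported law. The kernels are nonnegative and have mean one in each argument when the other is fixed, and $w$ is symmetric. A JSBM has one relation of each kind. Its binary symmetric version has $w(s,s')=1+s_Ass'$ and $b(s,\tau)=1+s_Fs\tau$.

Given $k$ relations, conditionally independent given $\sigma$, the *phase diagram* is the set of density vectors $t\in[0,\infty)^k$ at which weak recovery is impossible. For the binary symmetric JSBM it is a triangle. A convex phase diagram contains the simplex spanned by the origin and the individual thresholds, so convexity prevents relations from more than adding up.

**Key mechanism.** An item receives a Poisson number of messages from its neighbors. For symmetric binary messages, a Fourier transform shows that the resulting information is jointly concave in the message intensities. We transfer this concavity to the whole network by diluting it with new items. For larger alphabets, two messages of one kind can be almost independent while messages of different kinds are strongly dependent. Latent features of large degree turn this local effect into a change of threshold.

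**Contributions.**

1. **Symmetric binary relations never more than add up.** We give a convex joint strength whose level set at one is the recovery boundary (Theorem 1).
2. **Other relations can, by any factor.** We construct such JSBMs, and show that sign symmetry is needed even for two communities (Theorem 2).
3. **Classification of phase diagrams.** Every convex monotone diagram is approximated in the symmetric binary class, and every monotone diagram is approximated in general (Theorem 3).

## 2 MAIN RESULTS AND SIGNAL GEOMETRY

For a possibly randomized estimator $x\in[-1,1]^n$, put

$$\mathrm{ov}(x,\sigma)=\frac1n\sum_{s\in\Sigma}\Big|\sum_i x_i\big(\mathbf 1\{\sigma_i=s\}-1/q\big)\Big|.$$

For signs this is $|x\cdot\sigma|/n$. Recovery is *possible* if some estimator has $\liminf\mathbb E\,\mathrm{ov}>0$. It is *impossible* if every estimator has $\mathbb E\,\mathrm{ov}\to0$. Parameters are fixed and known, and computation is unrestricted.

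**General sparse relations.** A *relation* is a countable set of marks $y$. Each mark has an arity $K_y\ge1$, a rate $\lambda_y\ge0$, and a weight $w_y:\Sigma^{K_y}\to[0,\infty)$ of mean one. We require $\sum_y\lambda_yK_y<\infty$. At density $t$, for each mark and each ordered tuple $\mathbf i$ of $K_y$ distinct items, we observe a Poisson number of *samples* with mean

$$tn\lambda_y\,w_y(\sigma_{\mathbf i})/(n)_{K_y}.\tag{2}$$

The counts are independent given $\sigma$. Let $\mathbb P$ be the law of the observations, and $\mathbb Q$ the null law with all weights and kernels replaced by one.

A graph relation corresponds to one mark of arity two and rate $d/2$. A feature relation corresponds to marks $K\ge1$ with $\lambda_K=\gamma e^{-D}D^K/K!$ and $w_K(s)=\mathbb E_\tau\prod_{a\le K}b(s_a,\tau)$. We call (1) the *Bernoulli form* and (2) the *Poisson form*.

A relation is *sign-symmetric* if $\Sigma=\{\pm1\}$ and some involution $y\mapsto\bar y$ preserves arities and rates and satisfies $w_{\bar y}(s)=w_y(-s)$. Examples include symmetric two-community graph and hypergraph block models, noisy parity checks, and features with $b=1+s\tau$ and $\tau\overset d=-\tau$.

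**The joint strength.** Let $\mathcal M$ be the set of finite measures on $[-1,1]$ invariant under $\theta\mapsto-\theta$. For $\nu\in\mathcal M$ and a uniform sign $s$, let $W_\nu$ be a Poisson process of intensity $(1+\theta s)\nu(d\theta)$. Write $M_\nu=\mathbb E[s\mid W_\nu]$, $I(\nu)=I(s;W_\nu)$, and $\phi(u)=u\log u-u+1$. Define

$$C(\nu)=I(\nu)-\frac{d}{du}I(u\nu)\Big|_{u=1},\qquad \Xi_y(\nu)=\mathbb E\,\phi\big(w_y(M_1,\dots,M_{K_y})\big).$$

Here the $M_a$ are independent copies of $M_\nu$, and $w_y$ is extended multilinearly. For a relation $R$, put $\Xi_R=\sum_{y\in R}\lambda_y\Xi_y$. The joint strength is

$$\boxed{\Lambda(t)=\sup_{\nu\in\mathcal M:\ C(\nu)>0}\ \frac{\sum_j t_j\,\Xi_{R_j}(\nu)}{C(\nu)}.}\tag{3}$$

**Theorem 1** (Convexity). *Let $R_1,\dots,R_k$ be sign-symmetric. In the Poisson form,*

$$\lim_{n\to\infty}\frac1n\mathrm{KL}(\mathbb P\|\mathbb Q)=f(t):=\sup_{\nu\in\mathcal M}\Big\{\sum_jt_j\Xi_{R_j}(\nu)-C(\nu)\Big\}.\tag{4}$$

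*In either form, recovery is impossible if $\Lambda(t)<1$ and possible if $\Lambda(t)>1$.*

As a supremum of linear functions, $\Lambda$ is convex and $\Lambda(t)\le\sum_jt_j\Lambda(e_j)$. Thus relations whose individual strengths sum to less than one never permit recovery. The binary symmetric JSBM attains equality, so no pair of sign-symmetric relations combines better.

The mutual information between labels and data equals a linear function of $t$ minus $\mathrm{KL}(\mathbb P\|\mathbb Q)$. Its normalized limit is therefore jointly concave in the densities.

**Theorem 2** (Relations that more than add up). *In the Bernoulli form:*

1. *For every $\varepsilon\in(0,1)$ there is a JSBM in which recovery is impossible at $t=(1,0)$ and $t=(0,1)$, but possible at $t=(\varepsilon,\varepsilon)$.*
2. *There are two feature relations with $q=2$, each with two feature classes, for which recovery is impossible at $(1,0)$ and $(0,1)$, but possible at $(0.49,0.49)$.*

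**Theorem 3** (All phase diagrams). *Let $k\ge2$, and let $T_0,T_1\subset(0,\infty)^k$ be finite and nonempty. There are $k$ relations with recovery impossible on $T_0$ and possible on $T_1$ in each of the following cases.*

1. *If no point of $T_1$ is coordinatewise at most a convex combination of $T_0$, the relations can be sign-symmetric. Each is then a finite union of three-class feature relations.*
2. *If no point of $T_1$ is coordinatewise at most a point of $T_0$, they can be Bernoulli feature relations with strictly positive kernels on some finite $\Sigma$.*

**Sharpness.** The second condition is necessary because data can be discarded. The first is necessary, up to boundary points, by Theorem 1. Taking fine grids for $T_0$ and $T_1$ gives the approximation statements of the introduction on any bounded window.

## 3 RELATED WORK

**Combining several views.** Sharp joint boundaries are known for the contextual block model (Lu & Sen, 2023), its multilayer versions (Chatterjee et al., 2024; Gong et al., 2026), and the JSBM (Anonymous, 2027). All are of Kesten–Stigum type. That criterion can fail for symmetric binary relations of higher arity (Gu & Polyanskiy, 2023; see Gu, 2026, for recent progress). Theorem 1 covers those relations too. We know of no earlier general convexity theorem for sparse phase diagrams, and no earlier counterexample.

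**Variational formulas.** Coja-Oghlan et al. (2018) computed thresholds under a convexity hypothesis on the weights, which we do not assume. Mossel et al. (2025) related recovery, testing, and mutual information in general planted factor graphs. Lemma 4 is a simple implication of the same kind. Our cavity calculation uses the scheme of Aizenman et al. (2003) and the pinning idea of Montanari (2008). It is close in spirit to the critical-point representation of Dominguez & Mourrat (2024).

**Concavity of information.** For Gaussian observations, mutual information is jointly concave in the signal strengths, and Hopf formulas analogous to (4) hold (Chen et al., 2022). The closest work to ours is Kireeva & Mourrat (2023). They showed that concavity fails for a single sign observed through two mirror-image Poisson channels. Dominguez & Mourrat (2022) deduced that the sparse free energy with general side information has no Hopf formula. We show that this obstruction disappears for symmetric intensities. Theorem 2(2) builds on their mirror-image pair and turns its nonconcavity into a nonconvex recovery boundary.

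**Other tools.** Identity (7) is the known spectrum of the Jensen–Shannon kernel (Fuglede & Topsøe, 2004; Vedaldi & Zisserman, 2012). Section 5.3 uses the second-moment approach to non-recovery, as in Banks et al. (2016). Section 6.2 adapts polynomial and ramp secret sharing (Shamir, 1979; Blakley & Meadows, 1984).

## 4 FROM A SPECTRAL IDENTITY TO A CONVEX PHASE DIAGRAM

### 4.1 Divergence and recovery

Let $\langle\cdot\rangle$ denote posterior expectation. Expanding the square of each sum in $\mathrm{ov}$ shows that recovery is impossible if the posterior of $(\sigma_1,\sigma_2)$ tends to uniform in probability. For signs it suffices that $\langle\sigma_1\sigma_2\rangle\to0$. Appendix A proves the following criterion for recovery.

**Lemma 4** (Divergence forces recovery). *In either form, if $\liminf n^{-1}\mathrm{KL}(\mathbb P\|\mathbb Q)>0$, then recovery is possible.*

Replace $tn\lambda_y$ in (2) by a free intensity $S_y$, and write $\mathcal D_n(S)$ for the divergence. Apply the chain rule to an additional batch of samples of vanishing intensity. This shows that raising the null mean of the count $(y,\mathbf i)$ raises the divergence at rate $\mathbb E\phi(\langle w_y(\sigma_{\mathbf i})\rangle)$. Hence, for a uniform tuple $\mathbf i$,

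$$\partial_{S_y}\mathcal D_n=\xi_y:=\mathbb E\,\phi\big(\langle w_y(\sigma_{\mathbf i})\rangle\big)\in[0,K_y\log q].\tag{5}$$

The upper bound uses $w_y\le q^{K_y}$. By Jensen's inequality, $\xi_y$ does not decrease when data are added.

### 4.2 The spectrum of a symmetric channel

Define

$$\kappa(d\omega)=\frac{d\omega}{(1+4\omega^2)\cosh\pi\omega},\qquad h_\nu(\omega)=\int\Big[1-\sqrt{1-\theta^2}\cos(2\omega\operatorname{artanh}\theta)\Big]\nu(d\theta),$$

where the bracket equals one at $\theta=\pm1$. The function $h_\nu$ is nonnegative and linear in $\nu$. Let $\psi(\nu)$ be the divergence of the law of $W_\nu$ from a Poisson process of intensity $\nu$.

**Lemma 5** (Spectral representation). *For $\nu\in\mathcal M$ and $h=h_\nu$,*

$$\psi(\nu)=\int(h-1+e^{-h})\,d\kappa,\qquad C(\nu)=\int(1-e^{-h}-he^{-h})\,d\kappa=\partial_u\psi(u\nu)\big|_{u=1}-\psi(\nu).$$

*For every $\nu_0\in\mathcal M$, and an independent copy $M'_\nu$ of $M_\nu$,*

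$$\int\mathbb E\phi(1+\theta M_\nu)\,\nu_0(d\theta)-C(\nu)\le\psi(\nu_0),\tag{6a}$$

$$\tfrac14(\mathbb EM_\nu^2)^2\le\tfrac12\mathbb E\phi(1+M_\nu M'_\nu)\le C(\nu).\tag{6b}$$

*Proof.* For $a,b\ge0$,

$$\tfrac12\big[(a+b)\log(a+b)-a\log a-b\log b\big]=\int a^{1/2+i\omega}b^{1/2-i\omega}\,\kappa(d\omega).\tag{7}$$

To check this, use homogeneity to take $a=1/b=e^{x/2}$. The left side $g(x)$ decays exponentially and satisfies $g-4g''=\operatorname{sech}(x/2)=\int e^{i\omega x}\operatorname{sech}(\pi\omega)\,d\omega$. Fourier inversion gives (7).

For an observation $W$ of $s$ with conditional densities $p_\pm$, put $\chi_W(\omega)=\int p_+^{1/2+i\omega}p_-^{1/2-i\omega}$. Integrating (7) gives $H(s\mid W)=\int\chi_W\,d\kappa$, so $I(s;W)=\int(1-\chi_W)\,d\kappa$. The transform $\chi_W$ is multiplicative over conditionally independent observations, and depends only on the law of $\mathbb E[s\mid W]$.

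For a probability measure $\pi\in\mathcal M$, an observation $Y\sim(1+\theta s)\pi(d\theta)$ has $\chi_Y=1-h_\pi$. Symmetry is used here to cancel the imaginary part. Since $W_\nu$ consists of a Poisson number of such observations, $\chi_{W_\nu}=e^{-h}$. Thus $I(\nu)=\int(1-e^{-h})\,d\kappa$. Also $\psi(\nu)+I(\nu)=\int\phi(1+\theta)\,d\nu=\int h\,d\kappa$. This proves the formulas for $\psi$ and $C$.

For conditionally independent $Y,Y'$, the identity $I(Y;Y')=I(s;Y)+I(s;Y')-I(s;Y,Y')$ becomes

$$\iint\phi(1+\theta\theta')\,d\pi\,d\pi'=\int h_\pi h_{\pi'}\,d\kappa.$$

It extends to all of $\mathcal M$ by bilinearity. The law $\pi$ of $M_\nu$ has $h_\pi=1-e^{-h}$. With $h_0=h_{\nu_0}$, inequality (6a) therefore reduces to $e^{-h}(1+h-h_0)\le e^{-h_0}$.

The second inequality in (6b) follows from $\frac12(1-e^{-h})^2\le1-e^{-h}-he^{-h}$, which holds by differentiation. The first follows from $\phi(1+x)+\phi(1-x)\ge x^2$. □

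### 4.3 Dilution

Fix finitely many marks closed under the sign involution, and a base size $n_0$. Call an intensity vector *symmetric* if $S_{\bar y}=S_y$.

Reveal, or *pin*, the labels $\sigma_1,\dots,\sigma_\Theta$, where $\Theta$ is observed and uniform on $\{1,\dots,\lfloor n_0^{4/5}\rfloor\}$. Under the null, the pins are independent uniform signs. The resulting divergence $\mathcal D^*_n$ satisfies (5), and $0\le\mathcal D^*_n-\mathcal D_n\le n_0^{4/5}$.

**Proposition 6** (Cavity identity). *Fix $B\ge1$. Let $n_0/B\le n\le Bn_0$, and let $0\le\Delta\le S$ be symmetric with $\|S\|_1\le Bn$ and $\|\Delta\|_1\le B$. There is a random $\hat\nu\in\mathcal M$ such that, uniformly as $n_0\to\infty$,*

$$\mathcal D^*_n(S)-\mathcal D^*_{n-1}(S-\Delta)=\mathbb E\Big[\sum_y\Delta_y\Xi_y(\hat\nu)-C(\hat\nu)\Big]+o(1).\tag{8}$$

The proof is in Appendix B. We obtain the two bounds in (4) by summing (8) along two different paths.

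*Proof of (4).* Absorb the densities into the rates $\lambda_y$. By (5), deleting a mark changes either side of (4) by at most $\lambda_yK_y\log2$. We may therefore assume that there are finitely many marks. Fix an integer $a\ge2$.

*Upper bound.* Take $S=n\lambda$ and $\Delta=\lambda$. Every increment (8) is at most $f(t)+o(1)$, and $f(t)\ge0$. Summing over $n_0/a<n\le n_0$ gives

$$\mathcal D_{n_0}(n_0\lambda)/n_0\le f(t)+O(1/a)+o(1).$$

*Lower bound.* Fix a finitely supported $\nu_0\in\mathcal M$. For each $\theta$ in its support, add a mark of arity one with weight $1+\theta s$. We now enlarge the population while keeping the total intensity of the original samples fixed:

$$S(n)=n_0\lambda+(n-n_0)\nu_0,\qquad n_0\le n\le an_0.$$

Here $\Delta=\nu_0$, so (6a) bounds every increment (8) by $\psi(\nu_0)+o(1)$. Therefore

$$\mathcal D_{an_0}(S(an_0))\le\mathcal D_{n_0}(n_0\lambda)+(a-1)n_0\psi(\nu_0)+o(n_0).$$

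At the endpoint, the new marks alone observe the items through independent copies of $W_{\nu_a}$, where $\nu_a=(1-1/a)\nu_0$. Add the original samples to these observations. By (5) and its monotonicity,

$$\mathcal D_{an_0}(S(an_0))\ge an_0\psi(\nu_a)+n_0\sum_y\lambda_y\Xi_y(\nu_a).$$

Combining the two bounds gives

$$\liminf\frac{\mathcal D_{n_0}(n_0\lambda)}{n_0}\ge\sum_y\lambda_y\Xi_y(\nu_a)+\psi(\nu_0)-a\big[\psi(\nu_0)-\psi(\nu_a)\big].$$

Both $\Xi_y$ and $C$ are weakly continuous in $\nu$. As $a\to\infty$, the right side tends to $\sum_y\lambda_y\Xi_y(\nu_0)-C(\nu_0)$ by Lemma 5. Finitely supported measures are weakly dense in $\mathcal M$, so (4) follows. □

### 4.4 The recovery boundary

If $\Lambda(t)>1$, then $f(t)>0$, and Lemma 4 gives recovery.

Suppose $\Lambda(t)<1$. Add a relation with one mark, rate one, and weight $1+ss'$, at density $\delta=(1-\Lambda(t))/2$. By (6b), the supremum (4) for the enlarged family is zero. (If $C(\nu)=0$, then $M_\nu=0$ and every $\Xi_y(\nu)$ vanishes.)

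By (5), the divergence of the enlarged family is at least $\delta n\,\mathbb E\phi(1+\langle\sigma_1\sigma_2\rangle)$, where the posterior uses only the original data. Hence $\langle\sigma_1\sigma_2\rangle\to0$, and recovery is impossible.

Lemma 8 transfers both conclusions to the Bernoulli form. This proves Theorem 1. □

## 5 RELATIONS THAT MORE THAN ADD UP

### 5.1 Two criteria

In the Bernoulli form, the labeled neighborhood of an item converges to a Galton–Watson tree. An item has $\mathrm{Pois}(td)$ children from each graph relation and $\mathrm{Pois}(t\gamma D)$ children from each feature relation. A feature has $\mathrm{Pois}(D)$ children. A child's label has its prior law tilted by $w$ or $b$. The shape of the tree is independent of the root label.

For a family of feature relations, let $H_j$ be the entropy of a feature class in relation $j$. Put

$$\Psi=\mathbb E\,\phi\Big(\frac1q\sum_{s\in\Sigma}\prod_{j}\prod_{a\le X_j}b_j(s,\tau_{j,a})\Big),$$

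with independent $X_j\sim\mathrm{Pois}(t_j\gamma_jD_j)$ and independent classes drawn from their priors.

**Lemma 7** (Entropy and tree criteria). *In the Bernoulli form:*

1. *$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb E_\tau\mathrm{KL}(\mathbb P_{\cdot\mid\tau}\|\mathbb Q)-H(\tau)$. If all relations are feature relations, then $L(\tau)=d\mathbb P_{\cdot\mid\tau}/d\mathbb Q$ satisfies $\log L(\tau)=n\Psi+o_{\mathbb P}(n)$, and recovery is possible whenever*
$$\Psi>\sum_jt_j\gamma_jH_j.\tag{9}$$
2. *Suppose the posterior of the root label, given the tree and its labels at depth $\ell$, tends to uniform along a sequence $\ell\to\infty$. Then recovery is impossible.*

The proof is in Appendix A.

### 5.2 Points, lines, and planes

Two random points on a random line in projective space are almost independent. A point on the line and a plane through the line are always incident. We let features supply the points, and let the graph exchange points with planes.

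*Proof of Theorem 2(1).* Set $D=(400/\varepsilon^2)^2$ and take a prime $p\ge D$. Item labels are the two-dimensional subspaces of $\mathbb F_p^4$. Feature classes are uniform one-dimensional subspaces, called *points*. Put

$$w(s,s')=q\,\mathbf 1\{s'=s^\perp\},\qquad b(s,\tau)=(p^2+1)\mathbf 1\{\tau\subset s\},\qquad d=1,\qquad \gamma D=\tfrac12D^{-1/2}.$$

*The graph alone.* At density one the limiting tree is critical, hence finite. Lemma 7(2) applies.

*The features alone.* Write $c=\gamma D$. Consider an item with a parent feature and exactly one child feature. The child's point equals the parent's with probability $1/(p+1)$, and is otherwise uniform on the other points. It can therefore be generated by an independent coin. The coin copies the parent with probability at most $1/(p+1)$, and otherwise draws a fresh uniform point.

Reveal the coins. Dependence on the root passes only through copying items and items with at least two children. The features it reaches form a branching process with mean offspring at most

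$$D\big(c/(p+1)+c^2\big)\le c+\tfrac14<1.$$

This process dies out, so Lemma 7(2) applies.

*Both together.* At density $(\varepsilon,\varepsilon)$, an item has on average $c'=\varepsilon D^{-1/2}/2$ features. Condition on $\tau$ and $A$. Since $\mathbb Q$ is a product law, the conditional divergence of $F$ is at least the sum, over isolated edges $\{i,j\}$ of $A$, of the divergences of the row pairs $(F_i,F_j)$. The expected number of isolated edges is $(\frac12\varepsilon e^{-2\varepsilon}+o(1))n$.

Consider the event that $i$ and $j$ each have exactly one feature. For typical $\tau$, its probability tends to $c'^2e^{-2c'}$ under both laws. On this event the two points are always orthogonal under $\mathbb P$. Under $\mathbb Q$ they are orthogonal with limiting probability $(p^2+p+1)/(p^3+p^2+p+1)<1/p$.

By data processing, each row pair contributes at least $c'^2e^{-2c'}\log p-o(1)$. There are at most $nc'/D$ features and fewer than $p^4$ points. Lemma 7(1) now gives

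$$\liminf\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)}n\ge c'\log p\,\Big(\frac{\varepsilon^2}{4e^3\sqrt D}-\frac4D\Big)>0,$$

because $16e^3<400$. Lemma 4 completes the proof. □

### 5.3 A relation and its mirror image

*Proof of Theorem 2(2).* Let $\Sigma=\{\pm1\}$. A feature is *rare*, with $\tau=1$, with probability $\rho$. Otherwise $\tau=-\rho/(1-\rho)$. The two kernels are $1+s\tau$ and $1-s\tau$. Both relations have degree $D$ and

$$\gamma=\frac{3\log(1/\rho)}{\rho D^2}.$$

Write $\zeta=\rho\log(1/\rho)$. We choose $\rho$ small and then $D$ large.

As $D\to\infty$, the item degree $\gamma D$ tends to zero. Items with at most one feature contribute nothing to $\Psi$, and items with at least three contribute $O((\gamma D)^3)=o(\gamma)$. For items with two features, $\mathbb E\phi(1\pm\tau\tau')=\rho^2\phi(1\pm1)+O(\rho^3)$. Here $\phi(2)=2\log2-1$ and $\phi(0)=1$. In the iterated limit,

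$$\frac{\Psi}{\gamma\zeta}\to\tfrac32\phi(2)=0.5794\ldots\ \text{ at }(1,0),\qquad \frac{\Psi}{\gamma\zeta}\to\tfrac32(0.98)^2\log2=0.9985\ldots\ \text{ at }(0.49,0.49).$$

Since $H_j/\zeta\to1$ and $0.9985>0.98$, condition (9) gives recovery at $(0.49,0.49)$.

The points $(1,0)$ and $(0,1)$ are equivalent under $s\mapsto-s$, so it remains to treat $(1,0)$. Put $J(x)=\rho^2\phi(x/\rho)$. We may assume

$$\Psi<0.58\,\gamma\zeta,\qquad J(0.6)\ge0.59\,\zeta,\qquad 1.5(1-\rho)^{-4}\le1.6.$$

Let $(\sigma',\tau')$ be a posterior sample. Let $L=d\mathbb P/d\mathbb Q$, and let $L(\sigma,\tau)$ be its conditional version. Since $\mathbb P(L\le1/n)\le1/n$, every event $\mathcal B$ satisfies

$$\mathbb P(\mathcal B)\le\frac1n+n\,\mathbb E_{\rm prior}\mathbb E_{\mathbb Q}\big[L(\sigma,\tau)L(\sigma',\tau')\mathbf 1_{\mathcal B}\big].\tag{10}$$

On the right, the two label vectors are independent prior samples. An entrywise calculation gives

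$$\mathbb E_{\mathbb Q}[L(\sigma,\tau)L(\sigma',\tau')]\le\exp\Big\{\frac D{n-D}(\sigma\cdot\sigma')(\tau\cdot\tau')\Big\}.\tag{11}$$

We may restrict to the event that $\tau$ and $\tau'$ each have $(\rho+o(1))m$ rare features. Let $x$ be the fraction of rare features of $\tau$ that are also rare in $\tau'$. Then $\tau\cdot\tau'/m=\rho(x-\rho)/(1-\rho)^2+o(1)$. By Chernoff's bound, each value of $x$ has prior probability at most $e^{-mJ(x)+o(m)}$. We show that the expectation in (10) is exponentially small in three cases.

* **$x\ge0.6$.** By Lemma 7(1), we may also impose $L(\tau)\le e^{0.58\zeta m}$. Average over $\sigma,\sigma'$ and use $\mathbb E_{\mathbb Q}L(\tau')=1$. The expectation is at most $e^{-0.01\zeta m+o(m)}$.
* **$x<0.6$ and $|x-\rho|\ge\delta$.** Averaging (11) over $\sigma,\sigma'$ gives at most $\exp\{1.6\,\zeta(x-\rho)^2m+o(m)\}$. Since $\phi(u)/(u-1)^2$ is decreasing, $J(x)\ge(x-\rho)^2J(0.6)/0.36\ge1.63\,\zeta(x-\rho)^2$.
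* **$|x-\rho|<\delta$ and $|\sigma\cdot\sigma'|\ge\delta'n$.** Here (11) is $e^{O(\delta)n}$, while the prior probability is at most $2e^{-\delta'^2n/2}$. Choose $\delta$ small in terms of $\delta'$.

Thus $\sigma\cdot\sigma'/n\to0$ in probability. Equivalently, $\mathbb E\langle\sigma_1\sigma_2\rangle^2\to0$, so recovery is impossible. □

## 6 REALIZING PHASE DIAGRAMS

### 6.1 Convex diagrams

We construct binary relations that act on separate scales of accuracy, so that they barely help one another.

*Proof of Theorem 3(1).* Consider the feature relation with $\gamma=1$, degree $D$, and $b=1+s\tau$. Let $\tau=\pm1$ with probability $\rho/2$ each, and $\tau=0$ otherwise. Put $\eta=\mathbb EM_\nu^2$. Then

$$\Xi(\nu)=\mathbb E\phi(1-\rho+\rho Z),\qquad Z=\tfrac12\sum_\pm\prod_{a\le K}(1\pm M_a),\qquad K\sim\mathrm{Pois}(D).$$

Convexity gives $\Xi\le\rho D\,\mathbb E\phi(1+M_\nu)\le\rho D\eta$. The inequality $\phi(u)\le(u-1)^2$ gives $\Xi\le\rho^2(\cosh D\eta-1)$. By (6b), $\Xi/C$ is therefore bounded, and

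$$\Xi/C\le4\rho^2D^2\qquad\text{unless }1/D<\eta<1/(\rho D).\tag{12}$$

For a lower bound, let $\rho$ be small and $D\ge1/\rho$. Choose $\nu$ supported on $\{\pm1\}$ with $\eta=\rho^{-1/2}/D$. Lemma 5 gives $C\le\eta^2$. The quantity $\Xi$ is the divergence of a mixture over $\tau$. It is therefore at least the average divergence of the components minus $H(\tau)$:

$$\Xi\ge\rho D\eta\log2-H(\tau)\ge\tfrac12\sqrt\rho.$$

Hence $\sup\Xi/C\ge\frac12\rho^{3/2}D^2$.

Rescale $\gamma$ so that this supremum is one. Outside the window in (12), the ratio is then at most $8\sqrt\rho$. The choices $D=\rho^{-1},\rho^{-2},\dots$ give relations $B_z$, indexed by $z\in T_1$, with disjoint windows.

By convex separation, there are $a_z\in[0,\infty)^k$ with $a_z\cdot z>1$ and $\max_{t\in T_0}a_z\cdot t<1$. Let $R_j$ be the union over $z$ of the relations $B_z$, with rates multiplied by $a_{z,j}$. Each $\nu$ lies in at most one window, so

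$$\max_za_z\cdot t\le\Lambda(t)\le\big(1+8|T_1|\sqrt\rho\big)\max_za_z\cdot t.$$

Take $\rho$ small and apply Theorem 1. □

### 6.2 Arbitrary monotone diagrams

We arrange that an item's features constrain one another only when the item has enough features from *every* relation.

*Proof of Theorem 3(2).* Choose $\varepsilon\in(0,1)$ such that every $t\in T_0$ and $z\in T_1$ have a coordinate with $t_j<(1-\varepsilon)z_j$. Let the integer $B$ exceed all coordinates in $T_0\cup T_1$. We choose $D$ large, then an integer $N$ large, and then a prime $p\ge N^4$. Put $r=BN$ and $a_{z,j}=\lfloor(1-\varepsilon)z_jN\rfloor$.

*Labels.* An item label is a family of $k$-way arrays $P_{z,j}$ over $\mathbb F_p$, indexed by $z\in T_1$ and $j\le k$. The array $P_{z,j}$ has side $a_{z,j}+r$ along axis $j$, and side $r$ along the other axes. Its *core* consists of its last $r$ slices along axis $j$. Let $\Sigma$ be the vector space of families in which, for each $z$, the $k$ cores sum to zero.

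For $u\in\mathbb F_p$, let $E_{j,u}$ contract every $P_{z,j}$ along axis $j$ with the vector $(1,u,u^2,\dots)$. This is a linear map $\Sigma\to\mathbb F_p^e$, where $e=|T_1|r^{k-1}$. In relation $j$, feature classes are uniform pairs $(u,v)\in\mathbb F_p\times\mathbb F_p^e$, and

$$b_j(s,(u,v))=p^e\,\mathbf 1\{E_{j,u}s=v\},\qquad \gamma=N/D.$$

*Rank.* For each $j$, take $x_j\le r$ distinct evaluation points. We claim that the image of the joint evaluation map has codimension

$$\sum_{z\in T_1}\prod_{j=1}^k(x_j-a_{z,j})_+.\tag{13}$$

Fix $z$. The linear forms that vanish on all admissible arrays are obtained by pairing one tensor $\Phi\in(\mathbb F_p^r)^{\otimes k}$ with each of the $k$ cores and summing.

Let $U_j\subset\mathbb F_p^r$ consist of the last $r$ coordinates of those combinations of the $x_j$ Vandermonde vectors whose first $a_{z,j}$ coordinates vanish. Then $\dim U_j=(x_j-a_{z,j})_+$. The form given by $\Phi$ is a combination of observed coordinates exactly when, for every $j$, its fibers along axis $j$ lie in $U_j$. This means $\Phi\in U_1\otimes\dots\otimes U_k$. The combination is unique because the Vandermonde vectors are independent. This proves (13).

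In particular, each $E_{j,u}$ is onto because $k\ge2$. So $b_j$ has mean one in each argument.

*Recovery at $z\in T_1$.* An item has $X_j\sim\mathrm{Pois}(z_jN)$ features from relation $j$. By its definition, $\Psi/\log p$ is the expected codimension of the joint evaluation map. With probability tending to one as $N\to\infty$, the points are distinct and $X_j/N$ is close to $z_j$. Hence

$$\frac{\Psi}{\log p}\ge(1-o(1))\,\varepsilon^kN^k\prod_jz_j,\qquad \frac{\sum_jz_j\gamma H_j}{\log p}\le\frac{kBN(1+e)}D\le\frac{2k|T_1|B^k}{D}N^k.$$

For $D$ large, independently of $N$, condition (9) holds for all large $N$.

*Non-recovery at $t\in T_0$.* In the limiting tree, reveal every evaluation point $u$. These points are independent, uniform, and independent of the root label. Call a nonroot item *free* if the joint evaluation map of its adjacent features is onto. At a free item, the values of the child features are independent of the parent's value. Thus dependence on the root passes only through nonfree items.

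Let $X_j\sim\mathrm{Pois}(t_jN)$ count an item's children. By (13), a nonfree item satisfies at least one of the following:

* two of its evaluation points coincide;
* $X_j+1>r$ for some $j$;
* for some $z$, $X_j+1>a_{z,j}$ for every $j$.

The last two events have probability $e^{-\Omega(N)}$, by the choices of $B$ and $\varepsilon$. The features reached through nonfree items therefore form a branching process with mean offspring at most $D\cdot O(N^3/p+e^{-\Omega(N)})$. This is below one for large $N$, and Lemma 7(2) applies.

*Positive kernels.* Replace $b_j$ by $(1-\delta)b_j+\delta$. This amounts to resampling each incidence from the null with probability $\delta$, so impossibility persists. Since $\Psi$ is continuous in $\delta$, condition (9) also persists for small $\delta$. □

## 7 CONCLUSION

The additive boundary of the binary symmetric JSBM is the best that sign-symmetric binary relations can achieve. Their phase diagrams are always convex, whereas general feature relations approximate any monotone diagram. Outside the symmetric binary class, relations can thus be arbitrarily far below their own thresholds and still permit recovery together.

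These results are information-theoretic, and we give no efficient algorithm for the examples. Theorem 1 does not decide recovery at $\Lambda=1$. All our counterexamples use latent features, and we do not know whether two graph relations alone can more than add up by an unbounded factor.

## A RECOVERY CRITERIA

### A.1 Proof of Lemma 4

Suppose recovery is not possible. Let $\sigma^1,\sigma^2$ be independent posterior samples. The pair $(\sigma,\sigma^1)$ has the same law as $(\sigma^2,\sigma^1)$. Apply the hypothesis to the estimators $x_i=\mathbf 1\{\sigma^1_i=s\}$, with $s$ chosen uniformly. Along a subsequence, the empirical law of $(\sigma_i^1,\sigma_i^2)$ then tends in probability to the uniform law on $\Sigma^2$. We show that the divergence is $o(n)$ along this subsequence.

In the Poisson form,

$$\xi_y\le\mathbb E\big\langle(w_y(\sigma^1_{\mathbf i})-1)(w_y(\sigma^2_{\mathbf i})-1)\big\rangle\to0.$$

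By (5) and its monotonicity, $\mathrm{KL}/n\le\sum_jt_j\sum_{y\in R_j}\lambda_y\xi_y$. This tends to zero by dominated convergence.

In the Bernoulli form, the entries of $A$ and the columns of $F$ are independent given $\sigma$, and also under $\mathbb Q$. Let $L_e(\sigma)$ be the likelihood ratio of one such piece $e$. The chain rule, convexity, and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_e\mathbb E\big\langle\mathbb E_{\mathbb Q}[L_e(\sigma^1)L_e(\sigma^2)]-1\big\rangle.$$

For an entry $A_{ij}$, the quantity in brackets is $\frac{td}{n-td}(w(\sigma^1_i,\sigma^1_j)-1)(w(\sigma^2_i,\sigma^2_j)-1)$. These terms sum to $o(n)$ in expectation. For a column, it is

$$\mathbb E_{\tau,\tau'}\prod_i\Big(1+\frac D{n-D}\big(b(\sigma_i^1,\tau)-1\big)\big(b(\sigma_i^2,\tau')-1\big)\Big)-1.$$

This is bounded and tends to zero in probability. □

### A.2 Proof of Lemma 7

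(1) The inequality follows from $\mathbb E_\tau\mathrm{KL}(\mathbb P_{\cdot\mid\tau}\|\mathbb Q)=\mathrm{KL}(\mathbb P\|\mathbb Q)+I(\tau;\text{data})$.

With only feature relations, the item rows are i.i.d. given $\tau$. A row with neighbor set $\partial i$ has likelihood ratio

$$L_i=\frac1q\sum_s\prod_{\mu\in\partial i}b(s,\tau_\mu)\prod_{\mu\notin\partial i}\frac{1-Db(s,\tau_\mu)/n}{1-D/n},$$

where $b$ and $D$ are those of the relation containing $\mu$. For typical $\tau$, the last product tends to one. Under $\mathbb Q$, the neighbors' classes converge to the Poisson family that defines $\Psi$.

The bound $L_i\le O(1)^{1+|\partial i|}$ controls all moments. Thus, under $\mathbb P$, the variables $\log L_i$ have conditional mean tending to $\Psi$ and bounded conditional variance. Chebyshev's inequality gives the expansion of $\log L(\tau)$, and Lemma 4 gives (9).

(2) We follow Mossel et al. (2015) and Anonymous (2027, Appendix B.1). Fix $\ell$, and reveal all labels at distance at least $\ell$ from item 1. These include $\sigma_2$ with probability $1-o(1)$. The size of the radius-$\ell$ ball is tight, and the ball is a tree with probability $1-o(1)$.

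The posterior of the unrevealed labels is the tree posterior tilted by nonedge factors. For an interior item with label $s$, the logarithm of these factors is a sum of terms

$$-\frac{td}n\sum_jw(s,\sigma_j)\qquad\text{and}\qquad-\frac Dn\sum_\mu b(s,\tau_\mu),$$

up to $o(1)$. By the mean-one conditions and the law of large numbers, each term converges to a constant independent of $s$. The same holds for interior features. The two posteriors are therefore $o(1)$ apart in total variation.

Letting $\ell\to\infty$ and using Jensen's inequality shows that $\sigma_1$ is asymptotically uniform given the data and $\sigma_2$. By exchangeability, the pair posterior tends to uniform. □

### A.3 From the Poisson form to the Bernoulli form

**Lemma 8** (Poissonization). *Consider graph and feature relations. Impossibility at $t$ in the Poisson form implies impossibility at $t$ in the Bernoulli form. Possibility at $t$ in the Poisson form implies possibility at $(1+\delta)t$ in the Bernoulli form, for every $\delta>0$.*

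*Proof.* Modify the Bernoulli form by using $\mathrm{Pois}(t\gamma n)$ features, and by doubling each graph edge independently with probability $1/n$. The doubling carries no information. The number of features is at least $\lfloor t\gamma n\rfloor$ with probability bounded below, and at most $\lfloor(1+\delta)t\gamma n\rfloor$ with probability $1-o(1)$. Since data can be discarded, it suffices to show that the modified model and the Poisson form have mutually contiguous joint laws of labels and data. We ignore empty features and the order within tuples, both of which are uninformative.

Condition on a label vector whose class counts are within $B\sqrt n$ of $n/q$. In both models, the feature neighborhoods form a Poisson process of total intensity $O(n)$. Neighborhoods larger than $\log n$ occur with probability $o(1)$. On the others, the two intensities agree up to a factor $1+O_B(n^{-1/2})$. Their $\chi^2$ divergences are therefore bounded in both directions.

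For graphs, triple edges occur with probability $o(1)$. After excluding them, each pair contributes $O(n^{-2})$ to either $\chi^2$ divergence. Let $B\to\infty$. □

## B THE CAVITY IDENTITY

A *system* is a pinned Poisson model on $n\asymp n_0$ items, with a fixed finite set of marks and symmetric intensities of total size $O(n)$. All estimates below are uniform over systems with given implied constants. We write $G$ for the data, including $\Theta$ and the pins, and $\hat\sigma_i=\mathbb E[\sigma_i\mid G]$. A uniform tuple of fixed length avoids the pins with probability $1-o(1)$. Given $\Theta$, the unpinned items are exchangeable.

### B.1 Decorrelation

**Lemma 9** (Pinning and stability). *Let $\mathbf i$ be an independent uniform tuple of fixed length $K$. In mean total variation:*

1. *the posterior of $\sigma_{\mathbf i}$ is within $o(1)$ of the product of its marginals;*
2. *it changes by $o(1)$ when data $X$ with $I(\sigma;X\mid G)=O(1)$ are added.*

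*Proof.* Put $H_p=H(\sigma_{p+1}\mid\text{samples},\sigma_1,\dots,\sigma_p)$. By exchangeability, $H_p$ is nonincreasing in $p$. With $p$ pins, the mean divergence between the posterior of $K$ unpinned labels and the product of its marginals is $\sum_{a<K}(H_p-H_{p+a})$. Its average over $p=\Theta$ telescopes to $O(K^2n_0^{-4/5})$. Pinsker's inequality gives (1).

Apply this bound to a tuple of length $rK$, split into $r$ blocks. Subadditivity of conditional entropy gives $r\,I(\sigma_{\mathbf i};X\mid G,\mathbf i)\le I(\sigma;X\mid G)+o(1)$. Let $r\to\infty$ and use Pinsker's inequality again. □

### B.2 Symmetry of the posterior means

Sign symmetry makes the empirical law of the $\hat\sigma_i$ symmetric only in distribution. To apply Lemma 5, we need it to be nearly symmetric for a typical observation.

**Lemma 10** (No symmetry breaking). *For every continuous odd $g$, $n^{-1}\sum_ig(\hat\sigma_i)\to0$ in probability.*

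*Proof. Step 1: a variance bound.* Condition on $\Theta$. Allow each unpinned label to be observed through at most one further channel with binary output, which is uniform under the null. We claim that the likelihood ratio $L$ of all the data satisfies $\operatorname{Var}_{\mathbb P}\log L=O(n)$.

Let $X$ be a piece of the data consisting of samples of bounded total null intensity and at most one bit. Let $L_{-X}$ be the likelihood ratio of the rest. Then $Z=L/L_{-X}$ is the posterior average, given the rest, of the conditional likelihood ratio $L_X(\sigma)$. Since $z\log^2z\le1+z^2$,

$$\mathbb E_{\mathbb P}\log^2Z=\mathbb E_{\mathbb P_{-X}\otimes\mathbb Q_X}[Z\log^2Z]\le1+\max_\sigma\mathbb E_{\mathbb Q}L_X(\sigma)^2=O(1).\tag{14}$$

Split the samples at random into $n$ batches, which does not change $L$. Given $\sigma$, the batches and bits are independent. The Efron–Stein inequality and (14) give $\mathbb E\operatorname{Var}(\log L\mid\sigma)=O(n)$.

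Next let $X_i$ be all the data involving item $i$. Then $\mathbb E[\log L_{-X_i}\mid\sigma]$ does not depend on $\sigma_i$. Efron–Stein over the labels, with (14), gives $\operatorname{Var}\mathbb E[\log L\mid\sigma]=O(n)$. The claim follows.

*Step 2: test bits.* Let $J=\lfloor n_0^{3/5}\rfloor$ and $|\beta|\le1/4$. For $\Theta<i\le\Theta+J$, observe a bit $Y_i$ that equals one with probability $1/3+\beta\sigma_i$. Put $U=-\log\mathbb P(Y\mid G)$. Up to a constant, $U$ is a difference of two log-likelihood ratios. Step 1 gives $\operatorname{Var}(U\mid\Theta)=O(n)=o(J^2)$.

Let $g_\beta(x)$ be the binary entropy of $1/3+\beta x$, and put $\tilde\sigma_i=\mathbb E[\sigma_i\mid G,Y_{<i}]$. Then $U-\sum_ig_\beta(\tilde\sigma_i)$ is a sum of $J$ bounded martingale differences.

Let $v_p$ be the mean square of the posterior mean of an unpinned label when there are $p$ pins. It is nondecreasing in $p$, so

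$$\mathbb E(\tilde\sigma_i-\hat\sigma_i)^2\le\mathbb E[v_{\Theta+J}-v_\Theta]=O(Jn_0^{-4/5})=o(1).$$

By exchangeability, the average of $g_\beta(\hat\sigma_i)$ over the $J$ tested items is within $o(1)$ in $L^1$ of its average over all items. Writing $V_g=n^{-1}\sum_ig(\hat\sigma_i)$, we obtain $V_{g_\beta}-U/J\to0$ in $L^1$. Hence

$$V_g-\mathbb E[V_g\mid\Theta]\to0\quad\text{in }L^1\tag{15}$$

for every $g=g_\beta$.

Property (15) is preserved by linear combinations and uniform limits. No derivative of the binary entropy vanishes at $1/3$. Differentiating at $\beta=0$ therefore places every monomial in the closed span of the $g_\beta$, and (15) holds for all continuous $g$. For odd $g$, sign symmetry gives $\mathbb E[V_g\mid\Theta]=0$. □

### B.3 Proof of Proposition 6

Let $\ell$ be the largest arity, and call the last $\ell$ items the *cavity*. For $u\in[0,2]$, let $\Gamma(u)$ be the pinned divergence when the intensities of all samples containing item $n$ are multiplied by $u$. Thus

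$$\Gamma(1)=\mathcal D^*_n(S),\qquad\Gamma(0)=\mathcal D^*_{n-1}(S'),\qquad S'_y=S_y(1-K_y/n).$$

Write $\xi_y$ for the derivative (5) in the pinned system $(n,S)$.

*Step 1: factorization.* Let $G$ consist of the pins and the samples avoiding the cavity. It is a system on $n-\ell$ items. Let $X$ be the remaining samples. Given $G$ and the cavity labels $s\in\{\pm1\}^\ell$, the density of $X$ with respect to its null law is

$$Z(s)=\Big\langle e^{-\Omega(\sigma,s)}\prod_{e\in X}w_e(\sigma,s)\Big\rangle_G,$$

where $\Omega$ is the total planted intensity of $X$ minus its total null intensity. Put $\bar Z=2^{-\ell}\sum_sZ(s)$. With expectations under $\mathbb P_G\otimes\mathbb Q_X$, the chain rule and exchangeability give

$$\Gamma(u)=\mathrm{KL}(\mathbb P_G\|\mathbb Q_G)+\mathbb E\phi(\bar Z),\qquad \xi_y=\mathbb E\Big[\bar Z\,\phi\Big(\frac{\sum_sw_y(s_1,\dots,s_{K_y})Z(s)}{\sum_sZ(s)}\Big)\Big]_{u=1}+o(1).\tag{16}$$

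By sign symmetry, $\sum_yS_y\sum_{a\le K_y}\mathbb E[w_y\mid\text{coordinate }a=\pm1]$ does not depend on the sign. It therefore equals $\sum_yS_yK_y$. It follows that $\Omega=O(n^{-1}|\sum_i\sigma_i|+n^{-1})$, which is bounded and tends to zero in mean.

Under $\mathbb Q_X$, the number of samples is Poisson with bounded mean. With probability $1-o(1)$, each sample contains exactly one cavity item, and their other items form a uniform tuple of distinct items. By Lemma 9(1), $Z(s)-\prod_ew_e(\hat\sigma,s)\to0$ in probability. Both terms are $O(2^{\ell|X|})$, so the convergence holds in every $L^p$. We may thus replace $Z(s)$ by the product in (16).

After this replacement, and up to $o(1)$, each cavity item receives an independent Poisson family of samples. A sample of mark $y$ with that item in a given position arrives at rate $S_y/n$, multiplied by $u$ for item $n$. Its other arguments are drawn independently from the empirical law of $\hat\sigma$.

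The conditional expectations in (16) are continuous functions of this law, of $S/n$, and of $u$. These range over a compact set. By Lemma 10, we may replace the empirical law by its symmetrization $\hat\pi$ at a cost $o(1)$.

*Step 2: the channel at a cavity item.* As a function of its cavity label $s_c$, write each factor as $\alpha(1+\theta s_c)$, taking $\theta=0$ if $\alpha=0$. At $u=1$, the pairs $(\alpha,\theta)$ at one item form a Poisson process with some intensity $\mu$. Sign symmetry and the symmetry of $\hat\pi$ make $\mu$ invariant under $\theta\mapsto-\theta$.

Since $\hat\pi$ is centered and the weights have mean one, $\int(\alpha-1)\,d\mu=0$. Hence $\prod\alpha$ is the density of a Poisson process of intensity $\alpha\mu$ with respect to one of intensity $\mu$. Let $\hat\nu\in\mathcal M$ be the $\theta$-marginal of $\alpha\mu$.

Under the tilted law, the cavity labels are therefore observed through independent copies of $W_{\hat\nu}$. The marks $\alpha$ give no further information about these labels. They add $\mathcal A=\int\phi(\alpha)\,d\mu$ to the divergence of each item. Thus (16) becomes

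$$\Gamma(u)=c_n+\mathbb E\big[u\mathcal A+\psi(u\hat\nu)\big]+o(1),\qquad \xi_y=\mathbb E\,\Xi_y(\hat\nu)+o(1),\tag{17}$$

where $c_n$ does not depend on $u$.

By (5), $\Gamma$ is convex. The mass of $\hat\nu$ is bounded, so Lemma 5 bounds the second derivative of $u\mapsto\psi(u\hat\nu)$. Comparing difference quotients, we may differentiate the first approximation in (17) at $u=1$. The term $\mathcal A$ cancels, leaving

$$\Gamma(1)-\Gamma(0)-\Gamma'(1)=-\mathbb E\,C(\hat\nu)+o(1).\tag{18}$$

*Step 3: adjusting the intensities.* By (5) and exchangeability,

$$\Gamma'(1)=\sum_y\frac{S_yK_y}{n}\,\xi_y+o(1).$$

Consider the system $(n,S)$, and every system on $n-1$ items with intensity on the segment from $S'$ to $S-\Delta$. Each arises from the system $(n-1,\min(S',S-\Delta))$ by adding samples of bounded total null intensity. Such samples carry $O(1)$ information about the labels. By Lemma 9(2), all these systems have the same derivatives (5), up to $o(1)$. Integrating along the segment gives

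$$\mathcal D^*_{n-1}(S-\Delta)-\Gamma(0)=\Gamma'(1)-\sum_y\Delta_y\xi_y+o(1).$$

Subtract this from $\Gamma(1)-\Gamma(0)$, and insert (17) and (18). The result is (8). □
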